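# EXPLORATION FROM DENSITY RATIOS ALONE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Policy improvement needs a distribution that visits the states that matter, and the agent is often assumed to be given one. We show how to build one from ordinary episodes using only importance weights. Let $\Pi$ be a finite class of policies with coverability $C$ in a discounted problem with horizon $H$. Suppose that a known finite class $W$ represents the density ratio between the state-action distributions of any two members of $\Pi$. Then $\tilde O(C^2H^3\ln(|W||\Pi|)/\varepsilon^3)$ episodes suffice to evaluate every member of $\Pi$ to accuracy $\varepsilon$. No value function class, closure condition or simulator is used, though the procedure is not computationally efficient. For learners that must return a member of $\Pi$, the bound is optimal up to logarithms and one factor of $H$, once $H$, $C/\varepsilon$ and the log class size exceed a logarithmic threshold. The ratios may be in error by about $\varepsilon^2/(CH^2)$, and an error larger by a polylogarithmic factor can force superpolynomially many episodes.

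## 1. Introduction

An agent learns little about states that it rarely visits. The manuscript *Incremental Reinforcement Learning* [1] makes this point against policy gradient methods, and observes that reweighting the data of a poor policy does not help. Its remedy, developed in [2], is to improve the policy from an exploratory distribution $m_e$. That distribution is taken as given. The manuscript ends by suggesting that the function approximator will have to be nonparametric.

We ask what an agent must know in order to find $m_e$ by itself, and then to find the best policy in a class $\Pi$. The existence of a good $m_e$ is measured by the *coverability* $C$ of [3]. Existence alone is not enough: there are exponential lower bounds with $C=2$ [4]. Being handed $m_e$ is not enough either [4], even if $\Pi$ contains an optimal policy [5].

Positive results therefore assume more. The closest to ours is that of Amortila, Foster, Jiang, Sekhari and Xie [6]. They assume bounded coverability, a class containing the density ratios between pairs of policies, *and* a class containing the optimal state-action value function. Their bound is of order $\varepsilon^{-4}$. It improves to $\varepsilon^{-2}$ if ratios to mixtures of policies are also represented. Huang, Chen and Jiang [7] explore without value functions, but in low-rank MDPs, where a step of the dynamics always lands in the span of the density features.

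We show that the value functions can be dropped from [6], with nothing assumed in their place. At the same time the rate improves to $C^2/\varepsilon^3$. These exponents cannot be improved by any learner that returns a member of $\Pi$.

The method rests on the fact that importance weights can check each other. For each policy, either the data contain weights that pass the check, in which case its value is known, or no weights pass, in which case the policy goes somewhere new. The agent adds such a policy to its mixture and repeats. Coverability limits how often this can happen.

Several ingredients come from earlier work. Fitting weights by testing the flow equation is due to [8]. Analyses of this approach typically require the test functions to include value functions or to satisfy a completeness condition [9, 10, 11]. Our tests instead compare two candidate weights, as the Scheffé sets of density estimation do [12]. Contraction has been used in place of completeness for value functions, with pairwise comparisons in [13] and with reweighting in [14]. Lemma 4.3 is a form of the potential argument of [3], and a penalty on the second moment of the weights is used in [6].

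- In section 2, we state the model and the assumption.
- In section 3, we show that the error of a weight function can be observed, whether or not the data cover the policy.
- In section 4, we turn this into error bars for a growing mixture of policies.
- In section 5, we construct $m_e$ and bound the sample complexity and the regret.
- In section 6, we prove the lower bounds and explain why the class of weights must grow.

## 2. Preliminaries

An MDP is a tuple $(S,m_0,A,R,P)$. The sets $S$ and $A$ are finite, and their sizes do not enter our general bounds. Write $x=(s,a)$ for a state-action pair. The start distribution $m_0$, the reward $R(x)\in[0,1]$ and the transition law $P(s'|x)$ are unknown. Fix $\gamma\in[0,1)$ and let $H=1/(1-\gamma)$. We write $\langle f,g\rangle=\sum_x f(x)g(x)$ and $\|f\|=\sum_x|f(x)|$.

A stationary policy $\pi$ has discounted state-action distribution and performance
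$$d_\pi(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(x_t=x),\qquad \eta(\pi)=\langle d_\pi,R\rangle .$$
Define the flow operator
$$(F_\pi\nu)(s',a')=\pi(a'|s')\Big[(1-\gamma)m_0(s')+\gamma\sum_x\nu(x)P(s'|x)\Big].$$
It satisfies
$$F_\pi d_\pi=d_\pi,\qquad \|F_\pi\nu-F_\pi\nu'\|\le\gamma\|\nu-\nu'\|. \tag{2.1}$$

An *episode* starts from $s^0\sim m_0$ and stops after each transition with probability $1-\gamma$. Its expected length is $H$. Under $\pi$, its last transition $(x,s')$ has $x\sim d_\pi$ and $s'\sim P(\cdot|x)$. Episodes are the agent's only access to the MDP. A finite horizon problem, as in [6], can be put in this form by adding the time to the state and rescaling the rewards. This changes our bounds only by powers of the horizon.

The agent is given a finite class $\Pi$ of stationary policies, which need not contain an optimal policy. Let $\eta^*=\max_{\pi\in\Pi}\eta(\pi)$. The coverability of $\Pi$ is
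$$C=\sum_x\max_{\pi\in\Pi}d_\pi(x)\ \ge 1 .$$
Equivalently, $C$ is the least constant for which some distribution $\mu$ has $d_\pi\le C\mu$ for all $\pi\in\Pi$. The agent can neither evaluate nor sample from such a $\mu$.

To avoid dividing by zero, we represent the ratio of $d_\pi$ to $d_{\pi'}$ by $d_\pi/(d_\pi+d_{\pi'})$.

**Assumption 2.1.** *The agent is given a finite class $W$ of functions $S\times A\to[0,1]$. For every $\pi,\pi'\in\Pi$, some $w\in W$ satisfies*
$$\|(d_\pi+d_{\pi'})w-d_\pi\|\le\zeta .$$

The case $\zeta=0$ is exact representation. The agent is not told which $w$ belongs to which pair.

For an example, suppose that some map $\phi$ in a known finite class $\Phi$ splits $S$ into $Z$ blocks. Suppose that $m_0$ and every $P(\cdot|x)$ are mixtures of fixed unknown distributions $q_z$, one on each block. The mixing weights and the reward may depend on $x$ arbitrarily, so the value functions need not be simple. Here $d_\pi(s,a)=c_\pi(z)q_z(s)\pi(a|s)$ with $z=\phi(s)$ and $c_\pi$ a probability vector. Thus $C\le Z|A|$, and $q_z$ cancels in every ratio. Rounding the $c_\pi(z)$ to multiples of $\zeta/(2Z)$ gives assumption 2.1 with $\ln|W|=O(\ln(|\Phi||\Pi|)+Z\ln(2Z/\zeta))$.

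## 3. What is Wrong with Importance Weights?

Suppose the agent has run $\pi_1,\dots,\pi_k\in\Pi$, possibly with repetitions. Put
$$D=D_k=d_{\pi_1}+\dots+d_{\pi_k}.$$
To evaluate another policy $\pi$, it would like a weight $u$ with $uD\approx d_\pi$. There are three difficulties. The class $W$ describes pairs of policies and not mixtures. The agent has no samples of $d_\pi$ from which to fit $u$. Finally, no good $u$ may exist, because $\pi$ may go where the data do not.

The first difficulty is met by letting the class grow with $k$. Let $U_k$ consist of the functions
$$u=\Big(1+\sum_{i=1}^k\frac{1-w_i}{w_i}\Big)^{-1},\qquad w_1,\dots,w_k\in W,$$
with $u=0$ wherever some $w_i=0$. These functions take values in $[0,1]$, and $|U_k|\le|W|^k$. The class $U_k$ does not depend on which policies were run.

**Lemma 3.1.** *For every $\pi\in\Pi$ there is $v_\pi\in U_k$ with $\|(d_\pi+D)v_\pi-d_\pi\|\le k\zeta$.*

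*Proof.* Write $d=d_\pi$ and $d_i=d_{\pi_i}$. Let $w_i$ be given by assumption 2.1 for the pair $(\pi,\pi_i)$, and let $v$ be the resulting member of $U_k$. At a point where all $w_i$ are positive,
$$(d+D)v-d=v\sum_i\Big(d_i-d\,\frac{1-w_i}{w_i}\Big)=\sum_i\frac{v}{w_i}\big((d+d_i)w_i-d\big).$$
Since $v\le w_i$, this gives
$$|(d+D)v-d|\le\sum_i|(d+d_i)w_i-d| .$$
The inequality also holds where some $w_i=0$, because the left side and the $i$th term then both equal $d$. Sum over $x$. □

For the other two difficulties, define the *novelty* of $\pi$ by
$$\Delta_k(\pi)=\sum_x\frac{d_\pi(x)^2}{d_\pi(x)+D(x)},$$
with $0/0=0$. For $u,v\in U_k$, let $g_{u,v}$ equal $+1$ where $u(1-v)>v$ and $-1$ elsewhere. If $v$ were exactly $d_\pi/(d_\pi+D)$, this would be the sign of $uD-d_\pi$. Define the *residual*
$$e(\pi,u)=\max_{v\in U_k}\big\langle g_{u,v},\ uD-F_\pi(uD)\big\rangle .$$
We will see that the residual can be estimated from the data in hand.

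**Theorem 3.2.** *(Weights check each other) For all $\pi\in\Pi$ and $u\in U_k$,*
$$(1-\gamma)\|uD-d_\pi\|\le e(\pi,u)+4k\zeta . \tag{3.1}$$
*Moreover,*
$$e(\pi,v_\pi)\le2\Delta_k(\pi)+2k\zeta,\qquad \langle D,v_\pi^2\rangle\le\Delta_k(\pi)+2k\zeta . \tag{3.2}$$

*Proof.* Write $d=d_\pi$, $v=v_\pi$ and $g=g_{u,v}$. Let $y=(d+D)(u(1-v)-v)$, so that $\langle g,y\rangle=\|y\|$. Expanding gives
$$y-(uD-d)=-(1+u)\big((d+D)v-d\big).$$
By lemma 3.1, the right side has norm at most $2k\zeta$. Hence
$$\langle g,uD-d\rangle\ge\|y\|-2k\zeta\ge\|uD-d\|-4k\zeta .$$
On the other hand, (2.1) gives
$$\langle g,uD-d\rangle=\langle g,uD-F_\pi(uD)\rangle+\langle g,F_\pi(uD)-F_\pi d\rangle\le e(\pi,u)+\gamma\|uD-d\| .$$
These two inequalities prove (3.1).

Now let $u^*=d/(d+D)$. Then $d-u^*D=du^*$, so
$$\|u^*D-d\|=\Delta_k(\pi),\qquad \langle D,(u^*)^2\rangle\le\langle d,u^*\rangle=\Delta_k(\pi).$$
Lemma 3.1 gives $\langle D,|v-u^*|\rangle\le k\zeta$. Therefore $\|vD-d\|\le\Delta_k(\pi)+k\zeta$ and $\langle D,v^2\rangle\le\Delta_k(\pi)+2k\zeta$. Finally, by (2.1),
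$$e(\pi,v)\le\|vD-F_\pi(vD)\|\le2\|vD-d\| . \qquad\square$$

The theorem does not assume that $D$ covers $d_\pi$. This is what makes it useful for exploration. By (3.1), a policy that leaves the data cannot have a weight with small residual. By (3.2), a policy with no such weight must have large novelty.

## 4. Incremental Exploration

We now let the mixture grow one policy at a time. Fix $\delta\in(0,1)$, integers $1\le n_1\le n_2\le\cdots$, and any $\pi_1\in\Pi$. Put
$$L_k=\ln\frac{16k^2|\Pi||W|^{2k}}{\delta},\qquad \ell_k=\frac{L_k}{n_k}.$$

In round $k$, the agent collects episodes until each entry of the list $\pi_1,\dots,\pi_k$ has been run $n_k$ times. From each episode it keeps the record $(s^0,x,R(x),s')$, consisting of the start state and the last transition. For a function $f$ of a record, let
$$\widehat D[f]=\frac1{n_k}\sum_{\text{records}}f,\qquad D[f]=\sum_{i=1}^kE_{\pi_i}f .$$
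Write $g(s,\pi)=\sum_a\pi(a|s)g(s,a)$. For each $\pi\in\Pi$ and $u\in U_k$, the agent computes
$$\hat e(\pi,u)=\max_{v\in U_k}\Big\{\widehat D\big[u(x)\big(g_{u,v}(x)-\gamma g_{u,v}(s',\pi)\big)\big]-\frac{1-\gamma}{k}\widehat D\big[g_{u,v}(s^0,\pi)\big]\Big\}.$$
Replacing $\widehat D$ by $D$ in this formula gives exactly $e(\pi,u)$. The agent then sets
$$b_k(\pi)=\min_{u\in U_k}\Big\{\hat e(\pi,u)+6\widehat D[u(x)^2]+16\ell_k+\frac1{2k}\Big\}. \tag{4.1}$$
Let $\hat u_\pi$ attain the minimum, and let $\hat\eta_k(\pi)=\widehat D[\hat u_\pi(x)R(x)]$. Finally the agent chooses $\pi_{k+1}\in\Pi$. The results of this section hold for any rule that makes this choice from the past data.

**Lemma 4.1.** *Fix $k$ and a function $f$ of a record with $|f|\le1$. With probability at least $1-2e^{-L_k}$,*
$$|\widehat D[f]-D[f]|\le D[f^2]+\ell_k .$$

*Proof.* List the $kn_k$ episodes in the order of collection. Let $f_j$ be the value of $f$ on the $j$th, and let $E_j$ denote expectation given everything before it. Since $e^y\le1+y+y^2$ for $|y|\le1$, the partial products of $\exp(f_j-E_jf_j-E_jf_j^2)$ form a supermartingale. Also $\sum_jE_jf_j=n_kD[f]$, and likewise for $f^2$. Apply Markov's inequality, and repeat with $-f$. □

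**Theorem 4.2.** *(Error bars) With probability at least $1-\delta$, for all $k$ and all $\pi\in\Pi$,*
$$(1-\gamma)\|\hat u_\pi D-d_\pi\|+\langle D,\hat u_\pi^2\rangle+\ell_k\le b_k(\pi)+4k\zeta, \tag{4.2}$$
$$|\hat\eta_k(\pi)-\eta(\pi)|\le H\big(b_k(\pi)+4k\zeta\big), \tag{4.3}$$
$$b_k(\pi)\le13\Delta_k(\pi)+24k\zeta+31\ell_k+1/k. \tag{4.4}$$

*Proof.* Fix $k$, and write $\ell=\ell_k$ and $V(u)=\langle D,u^2\rangle$. For all $\pi\in\Pi$ and $u,v\in U_k$, apply lemma 4.1 to
$$\tfrac12u(x)\big(g_{u,v}(x)-\gamma g_{u,v}(s',\pi)\big),\qquad \tfrac12u(x)^2,\qquad u(x)R(x).$$
Their squares are at most $u^2$, $u^2/4$ and $u^2$ respectively.

The $kn_k$ start states are independent draws from $m_0$. By Hoeffding's inequality, except with probability $2e^{-L_k}$, the average of $g_{u,v}(s^0,\pi)$ is within $\sqrt{2\ell/k}\le\ell+1/(2k)$ of its mean.

The total failure probability in round $k$ is at most $8|\Pi||U_k|^2e^{-L_k}\le\delta/(2k^2)$. This sums to less than $\delta$. Outside the failure event,
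$$|\hat e(\pi,u)-e(\pi,u)|\le2V(u)+3\ell+\frac1{2k},$$
$$|\widehat D[u^2]-V(u)|\le\tfrac12V(u)+2\ell,$$
$$|\widehat D[uR]-\langle uD,R\rangle|\le V(u)+\ell. \tag{4.5}$$
Let $b(\pi,u)$ be the expression minimized in (4.1). The first two inequalities give
$$e(\pi,u)+V(u)+\ell\ \le\ b(\pi,u)\ \le\ e(\pi,u)+11V(u)+31\ell+1/k .$$
The left inequality at $u=\hat u_\pi$, with (3.1), gives (4.2). The right inequality at $u=v_\pi$, with (3.2), gives (4.4). By (4.5),
$$|\hat\eta_k(\pi)-\eta(\pi)|\le V(\hat u_\pi)+\ell+\|\hat u_\pi D-d_\pi\| .$$
This is at most $H$ times the left side of (4.2), which proves (4.3). □

It remains to show that novelty runs out.

**Lemma 4.3.** *For any sequence of policies in $\Pi$ and any $m\ge1$,*
$$\sum_{k=1}^m\Delta_k(\pi_{k+1})\le C\big(1+\ln(m+1)\big).$$

*Proof.* Fix $x$ with $c(x)=\max_{\pi\in\Pi}d_\pi(x)>0$. Put $a_i=d_{\pi_i}(x)/c(x)\in[0,1]$ and $t_i=a_1+\dots+a_i$. The contribution of $x$ to the sum is $c(x)\sum_{i=2}^{m+1}a_i^2/t_i$. For $a_i>0$,
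$$\frac{a_i^2}{t_i}\le a_i\min(1,1/t_i)\le\int_{t_{i-1}}^{t_i}\min(1,1/t)\,dt .$$
Since $t_{m+1}\le m+1$, the contribution is at most $c(x)(1+\ln(m+1))$. Sum over $x$. □

Combining this lemma with (4.4), and using $C\ge1$ to absorb $\sum_k1/k$, we obtain on the event of theorem 4.2
$$\sum_{k=1}^mb_k(\pi_{k+1})\le14C\big(1+\ln(m+1)\big)+24m^2\zeta+31\sum_{k=1}^m\ell_k . \tag{4.6}$$

## 5. A Learned Exploratory Distribution

### 5.1. The Difficulty of Finding $m_e$.

To explore, the agent always adds the policy it is least sure about. Given $\varepsilon\in(0,1)$, it takes
$$n_k=\lceil248HL_k/\varepsilon\rceil,\qquad \pi_{k+1}\in\arg\max_{\pi\in\Pi}b_k(\pi).$$
It stops in the first round $k$ with $\max_\pi b_k(\pi)\le\varepsilon/(2H)$. These choices do not use the rewards, $C$ or $\zeta$.

The exploratory distribution is $m_e=D_k/k$. The agent can sample from it by running a policy chosen uniformly from its list. The importance weight of $\pi$ is $\rho_\pi=k\hat u_\pi$.

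Let $K$ be the least positive integer with
$$K\ge56\,\frac{CH}{\varepsilon}\big(1+\ln(K+1)\big).$$
Thus $K=\tilde O(CH/\varepsilon)$, where $\tilde O$ hides powers of $\ln(2CH/\varepsilon)$.

**Theorem 5.1.** *(Density ratios suffice) Suppose assumption 2.1 holds with $\zeta\le\varepsilon/(192HK)$. With probability at least $1-\delta$, the procedure stops by round $K$, after*
$$\tilde O\Big(\frac{C^2H^3\ln|W|}{\varepsilon^3}+\frac{CH^2\ln(2|\Pi|/\delta)}{\varepsilon^2}\Big)$$
*episodes, and its output satisfies, for every $\pi\in\Pi$,*
$$\|\rho_\pi m_e-d_\pi\|\le\varepsilon,\qquad \langle m_e,\rho_\pi^2\rangle\le\frac{K\varepsilon}{H}=\tilde O(C),\qquad |\hat\eta_k(\pi)-\eta(\pi)|\le\varepsilon .$$
*In particular, any maximizer of $\hat\eta_k$ over $\Pi$ has performance at least $\eta^*-2\varepsilon$.*

*Proof.* Work on the event of theorem 4.2. If the procedure has not stopped by round $K$, then $b_k(\pi_{k+1})>\varepsilon/(2H)$ for every $k\le K$. But (4.6) gives
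$$\frac1K\sum_{k=1}^Kb_k(\pi_{k+1})\le\frac{\varepsilon}{4H}+\frac{\varepsilon}{8H}+\frac{\varepsilon}{8H}=\frac{\varepsilon}{2H},$$
a contradiction. So at most $Kn_K$ episodes are used. Since $L_K=2K\ln|W|+\ln(16K^2|\Pi|/\delta)$, this is the stated number.

In the stopping round, every $\pi$ has $b_k(\pi)+4k\zeta\le\varepsilon/H$. The three conclusions follow from (4.2) and (4.3), because $\rho_\pi m_e=\hat u_\pi D$ and $\langle m_e,\rho_\pi^2\rangle=k\langle D,\hat u_\pi^2\rangle$. □

This answers the concern about signal and noise in [1]. Importance weights relative to the initial policy may have exponentially large variance. Relative to the learned $m_e$, every policy in $\Pi$ has known weights with bias at most $\varepsilon$ and second moment $\tilde O(C)$.

Under the stronger assumption of [6], that ratios to mixtures are represented, we recover their rate $\varepsilon^{-2}$ without value functions.

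**Corollary 5.2.** *Suppose that, in place of $W$, the agent is given classes $U_k$ of at most $N_0$ functions with values in $[0,1]$. Suppose that for all $k\le K$ and all $\pi,\pi_1,\dots,\pi_k\in\Pi$, some $v\in U_k$ has $(d_\pi+D_k)v=d_\pi$. Then the conclusions of theorem 5.1 hold with*
$$\tilde O\big(CH^2\ln(2N_0|\Pi|/\delta)/\varepsilon^2\big)$$
*episodes.*

*Proof.* The class $W$ was used only through lemma 3.1 and the bound on $|U_k|$. Set $\zeta=0$ and replace $|W|^k$ by $N_0$ in $L_k$. □

### 5.2. What about the reward along the way?

The preceding procedure ignores $\eta$ until the end. The same error bars let the agent collect reward while it learns.

**Theorem 5.3.** *Suppose assumption 2.1 holds with $\zeta=0$, and let $\Lambda=\ln(2|W||\Pi|/\delta)$. Take $n_k=n$ for all $k$, and let $\pi_{k+1}$ maximize $\hat\eta_k(\pi)+Hb_k(\pi)$. With probability at least $1-\delta$, the regret of the first $m$ rounds satisfies*
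$$n\sum_{k=1}^m\big(\eta^*-\eta(\pi_k)\big)=O\big(HCn\ln(2m)+Hm^2\Lambda\big).$$

*Proof.* By (4.3) and the choice of $\pi_{k+1}$,
$$\eta^*\le\hat\eta_k(\pi_{k+1})+Hb_k(\pi_{k+1})\le\eta(\pi_{k+1})+2Hb_k(\pi_{k+1}).$$
The first round costs at most $n$. For the others, apply (4.6) with $\ell_k=L_k/n$ and $L_k=O(k\Lambda)$. □

For $T=mn$ episodes, taking $m$ of order $(CT/\Lambda)^{1/3}$ gives regret $H(CT)^{2/3}\Lambda^{1/3}$ up to logarithms. This tuning uses a bound on $C$.

## 6. The Need for a Growing Class of Weights

The extra factor in theorem 5.1, compared with corollary 5.2, comes from the growth of $U_k$. So does the small tolerance for $\zeta$. One family of MDPs shows that both costs are real.

Take integers $M,h,B$ and a number $p\in(0,1]$. There are $B$ actions. The states are two absorbing states, *good* and *bad*, and the triples $(c,j,z)$ with context $c\in[M]$, stage $j\in[h]$ and bit $z$. The reward is 1 at *good* and 0 elsewhere. The start state is $(c,1,0)$ with probability $p/M$ for each $c$, and *bad* otherwise.

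The unknown is a function $f:[M]\times[h]\times[B]\to\{0,1\}$. Action $a$ at $(c,j,z)$ replaces $z$ by $z\oplus f(c,j,a)$ and advances the stage. After stage $h$, the agent *wins* and moves to *good* if the bit is 0. Otherwise it moves to *bad*. The *win rate* of a policy is its probability of winning from $(c,1,0)$ with $c$ uniform. Its performance is $p\gamma^h$ times its win rate.

A *table* is a policy that plays an action $\pi(c,j)$ at position $(c,j)$ regardless of $z$, and plays action 1 in the absorbing states. The next lemma is proved in the appendix.

**Lemma 6.1.** *Suppose $B\ge4h$ and $2^h\ge120M$. Let $N=40MBh$ and $J=6Mh/B+2\log_2N$. There is a list $\Pi$ of $N$ tables, any two agreeing in at most $J$ positions, with the following property. Consider a learner such that either*

*(a) it uses at most $MB/(24p)$ episodes and returns a member of $\Pi$, and $M\ge200\ln N$; or*

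*(b) it uses at most $M/20$ episodes and returns an arbitrary policy.*

*Then there is an $f$ for which some member of $\Pi$ has win rate 1, while the returned policy has win rate below $0.92$ with probability greater than $1/3$.*

Our family consists of the $f$ for which some member of $\Pi$ has win rate 1. That member maximizes $\eta$ over all policies.

Both lower bounds use the following parameters. Let $C\ge3$ and $\varepsilon\le1/25$, and suppose
$$H\ge2h,\qquad 600h^2\le CH/\varepsilon\le2^h. \tag{6.1}$$
Set
$$p=25\varepsilon,\qquad B=\Big\lfloor\frac{CH}{150\varepsilon h}\Big\rfloor .$$
Then $B\ge4h$ and $B\ge CH/(300\varepsilon h)$. We record three consequences.

First, each of the $2MhB$ nonabsorbing state-action pairs has mass at most $p/(MH)$ under any policy. So the coverability of $\Pi$ is at most $2+2phB/H\le C$.

Second, $\gamma^h\ge1-h/H\ge1/2$. So a win rate below $0.92$ loses more than $0.08p/2=\varepsilon$.

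Third, if $120M\le2^h$, then $N\le4^h$ and $J\le6Mh/B+4h$.

**Theorem 6.2.** *(The rate $C^2/\varepsilon^3$ is necessary) There is an absolute constant $c_0$ with the following property. Let $C\ge3$, $\varepsilon\le1/25$, $\Lambda\ge1$ and $h=\lceil\log_2(CH\Lambda/\varepsilon)\rceil$. Suppose $\min(H,\Lambda,C/\varepsilon)\ge c_0h$.*

*There are classes with $\ln(|\Pi||W|)\le\Lambda$, and a family of MDPs of coverability at most $C$ satisfying assumption 2.1 with $\zeta=0$, on which any learner that returns an $\varepsilon$-optimal member of $\Pi$ with probability at least $2/3$ needs*
$$\Omega\Big(\frac{C^2H^2\Lambda}{\varepsilon^3h^3}\Big)$$
*episodes in the worst case.*

*Proof.* Take $M=\lfloor B\Lambda/(20h)\rfloor$. Then $120M\le2^h$. For large $c_0$, (6.1) holds and $M\ge200\ln N$.

We describe the exact ratio $w$ for two entries $\pi,\pi'$ of the list.

- At a position where the tables differ, we may take $w=1$ on the action $\pi(c,j)$ and $w=0$ on the other actions. This does not depend on $f$.
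- At a position where they agree, each table reaches one value of $z$, with equal mass. We may take $w$ to be one of the three functions $1/2$, $z$ and $1-z$.
- At the absorbing states, $w$ is determined by the numbers of contexts that the two tables win.

For an entry paired with itself, take $w=1/2$. Let $W$ contain all these possibilities. It does not depend on $f$, and $|W|\le N^23^J(M+1)^2$. Hence
$$\ln(|\Pi||W|)\le10h+7Mh/B\le\Lambda .$$
By lemma 6.1(a), the learner needs more than $MB/(24p)=\Omega(B^2\Lambda/(h\varepsilon))$ episodes. Substitute the lower bound on $B$. □

Compare this with corollary 5.2. On this family, any classes that represent the ratios to mixtures must have $\ln(N_0|\Pi|)$ at least $C\Lambda/\varepsilon$, up to logarithmic factors. The pairwise ratios take only $\Lambda$. In this sense the weights have to be nonparametric, as [1] expected of its own approximators: their description length must grow with the accuracy required.

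The second lower bound applies to every learner, whatever it returns.

**Theorem 6.3.** *(The tolerance for error is nearly sharp) Let $C\ge3$ and $\varepsilon\le1/25$, and let $h$ be any integer satisfying (6.1). There are classes with $\ln(|\Pi||W|)\le6h$, and a family of MDPs of coverability at most $C$ satisfying assumption 2.1 with*
$$\zeta=O\Big(\frac{\varepsilon^2h^2}{CH^2}\Big),$$
*on which any learner that returns a policy of performance at least $\eta^*-\varepsilon$ with probability at least $2/3$ needs $\Omega(2^h)$ episodes in the worst case.*

*Proof.* Take $M=\lfloor2^h/120\rfloor$, so that $M\ge B$. Build $W$ as before, except that for two different entries we use the first rule at every position, including those where the tables agree. Then $|W|\le N^2(M+1)^2$, so $\ln(|\Pi||W|)\le6h$.

Each agreeing position contributes at most $p/(MH)$ to the error in assumption 2.1. Therefore we may take
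$$\zeta=\frac{Jp}{MH}\le\frac{10ph}{HB}=O\Big(\frac{\varepsilon^2h^2}{CH^2}\Big).$$
By lemma 6.1(b), more than $M/20$ episodes are needed. □

For example, let $h=\lceil\log_2^2(CH/\varepsilon)\rceil$, with $CH/\varepsilon$ large and $H\ge2h$. Then $\zeta$ exceeds the tolerance of theorem 5.1 by only a polylogarithmic factor, yet no polynomial number of episodes suffices.

Three questions remain. Theorems 5.1 and 6.2 differ by a factor of $H$. Theorem 6.2 leaves open whether a learner can do better by returning a policy outside $\Pi$. Finally, our procedure searches over $\Pi$ and $U_k$, and we do not know whether that search can be reduced to standard supervised learning problems.

## 7. Appendix

This section proves lemma 6.1. The idea is that a winning table differs from a random one only in a parity. The learner sees no sign of it until all $h$ bits of that parity have been read in a single context.

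We use the following form of the Chernoff bound. If $Y$ is a sum of independent indicators and $y\ge6E[Y]$, then $\Pr(Y\ge y)\le2^{-y}$.

*Proof of lemma 6.1.* **Choosing the tables.** Draw $N$ tables independently and uniformly. The number of positions in which two of them agree has mean $Mh/B$. So the probability that some pair agrees in more than $J$ positions is at most $\binom N22^{-J}\le1/2$.

A *box* consists of a context $c$ and action sets $A_1,\dots,A_h$, each of size at most $B/2$. A table lies in the box if $\pi(c,j)\in A_j$ for all $j$. The expected number of tables in a given box is at most $N2^{-h}\le Bh/3$. There are at most $M2^{Bh}$ boxes. So the probability that some box holds $2Bh$ or more tables is at most $M2^{-Bh}\le1/120$.

Fix a list $\pi^1,\dots,\pi^N$ for which neither event occurs.

**Two experiments.** Draw $i$ uniformly from $[N]$. In the *null* experiment, $f$ is uniform and independent of $i$. In the *planted* experiment, $f$ is uniform subject to
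$$\bigoplus_{j=1}^hf\big(c,j,\pi^i(c,j)\big)=0\qquad\text{for every }c. \tag{7.1}$$
In each experiment, run the learner. Then make one *test run* of the returned policy, for $h$ steps from $(c,1,0)$ with $c$ uniform. The probability that the test run wins is the expected win rate of the returned policy.

Reveal each bit of $f$ when a transition first uses it. Let $\mathcal E$ be the event that, in some context, all $h$ bits appearing in (7.1) are read, counting the test run. In the planted experiment, each newly read bit is fair given $i$ and the past, unless it is the last unread bit of one of the constraints. The two experiments can therefore be coupled so that they agree unless $\mathcal E$ occurs.

**Bounding $\mathcal E$.** Work in the null experiment. In both cases (a) and (b), the learner uses at most $MB/(24p)$ episodes. Draw the start states for this many episodes in advance. The number that enter a given context has mean at most $B/24$. Thus, except with probability $M2^{-B/4}\le1/120$, every context is entered fewer than $B/4$ times.

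When this holds, the actions tried in each context lie in a box, even after adding the test run. At most $M\cdot2Bh=N/20$ tables lie in one of these $M$ boxes. The event $\mathcal E$ requires $\pi^i$ to be among them, and $i$ is independent of all the runs. Hence
$$\Pr(\mathcal E)\le\frac1{120}+\frac1{20}<0.06 .$$

**The null win rate.** In case (a), the win rate of each table is an average of $M$ independent fair bits. By the maximal form of Hoeffding's inequality, the expected maximum over the $N$ tables is at most
$$\frac12+\sqrt{\frac{\ln N}{2M}}\le0.55 .$$
In case (b), the test run enters a previously unvisited context with probability at least $0.95$. There its last bit is unread, so it wins with probability $1/2$. In both cases, the null test run wins with probability at most $0.55$.

**Conclusion.** By the coupling, the expected win rate in the planted experiment is at most $0.61$. By Markov's inequality, the win rate is at least $0.92$ with probability at most $0.61/0.92<2/3$. So for some fixed $i$ and $f$ satisfying (7.1), the returned policy has win rate below $0.92$ with probability greater than $1/3$. For this $f$, the table $\pi^i$ has win rate 1. □
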